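\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{innerasm}{Assumption}
\newenvironment{Asmpt}[1]{\renewcommand\theinnerasm{#1}\innerasm}{\endinnerasm}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\W}{\mathsf W}
\newcommand{\eps}{\varepsilon}

\title{Polynomial simulation complexity of optimal switching between dominated laws, with bounded data and non-degenerate costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a non-Markovian optimal switching problem in which the current mode changes the compensator of a marked point process and the drift of a Brownian motion. The data and the compensator are bounded. The switching costs are bounded away from zero, satisfy a uniformly strict triangle inequality and are H\"older continuous in time, in conditional mean square. Given an exact conditional simulator, we compute the value within $\eps$, and run an $\eps$-optimal strategy, with at most $c\,\eps^{-\beta}$ simulator calls and arithmetic operations. The constants $c$ and $\beta$ depend only on the number of modes and on the constants in these assumptions. They do not depend on the dimension or on the mark space, and no regularity with respect to the path is needed.

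The result follows from a polynomial bound for problems with $N$ dates, under a quantitative domination condition on the laws of the modes. That condition cannot be dropped. Without it, the worst-case complexity for two modes and constant costs is $N^{\Theta(\log(1/\eps))}$ when $N\ge 1/\eps$.
\end{abstract}

\section{Introduction}

Optimal switching describes the operation of a plant that can run in several modes, with a cost for every change of mode \cite{BS,CL}. In a non-Markovian setting the value is characterized by a system of reflected backward stochastic differential equations (BSDE) with interconnected obstacles \cite{DHP,HZ,HT}. Foresta \cite{F} obtained this characterization when the noise consists of a Brownian motion $W$ and a marked point process $p$, and the mode acts on the law of $p$.

In that model $p$ has compensator $\phi_s(de)dA_s$ under a reference probability, with $A$ continuous. Mode $i\in\{1,\dots,m\}$ multiplies the compensator by a bounded field $\rho^i\geq0$, so the laws of the modes form a dominated family. Let $\tilde p$ be the compensated measure. The values of the problem solve
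\begin{equation}\label{system}
\begin{cases}
Y^i_t=\xi^i+\int_t^Tf^i_sdA_s+\int_t^Tg^i_sds+\int_t^T\!\int_EU^i_s(e)(\rho^i_s(e)-1)\phi_s(de)dA_s\\
\qquad\quad-\int_t^T\!\int_EU^i_s(e)\tilde p(ds\,de)-\int_t^TZ^i_sdW_s+K^i_T-K^i_t,\\
Y^i_t\ge\max_{j\ne i}(Y^j_t-C_t(i,j)),\\
\int_0^T\big(Y^i_t-\max_{j\ne i}(Y^j_t-C_t(i,j))\big)dK^i_t=0.
\end{cases}
\end{equation}
Here we ask whether $Y^i_0$ and a nearly optimal strategy can be computed at polynomial cost. The state is the whole past and the gains are only measurable, so there is no grid or regression basis to work with. The only tool is the simulation of continuations of a given history.

Time discretization of such systems is studied in \cite{CEK}, regression methods in \cite{CL,ACLP}, and neural approximation of the dual martingales in \cite{YW}. The known bounds on the total cost that do not depend on the state space are of three kinds. Sparse sampling \cite{KMN} applies to any control problem with finitely many actions, at a cost exponential in the horizon. Multilevel Picard methods have polynomial cost for classes of BSDE without reflection \cite{HJKN}, and for Bellman equations whose discount factor stays away from one \cite{BJKK}. For optimal stopping with $N$ dates, Chen and Goldberg \cite{CG} obtain the cost $\exp(O(\eps^{-2}))N^{O(1/\eps)}$; this is the closest earlier work. None of these gives a polynomial bound for \eqref{system}, where the number of dates must grow as $\eps\to0$.

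We prove such a bound for any fixed number of modes (Theorem \ref{main}). We use the strict triangle inequality for the costs, as in \cite{F}. We also assume that the data and $A_T$ are bounded, that the costs are bounded away from zero and H\"older continuous in time in conditional mean square, and that exact conditional simulation is available. The exponent is very large, and we claim no uniformity as the number of modes grows or as the costs degenerate. The result is about complexity and is not meant as a practical scheme.

The bound cannot be obtained just by inserting a fast stopping algorithm into the usual Picard iteration. That iteration makes no use of domination, and we show that without domination the complexity is superpolynomial, already for two modes and constant costs. We determine its order in that case (Theorem \ref{nodom}).

The algorithm halves the error of a policy repeatedly, in such a way that the work grows only geometrically. The main step replaces the $N$ dates by a bounded expected number of random dates, those that are likely to be a last chance to switch on given terms. A switch can be postponed to such a date at little loss, for two reasons. The strict triangle inequality keeps the target mode away from its own obstacle, so its value is a martingale under its own law while one waits. Domination makes the error of an approximation to that value almost a martingale under the law of the current mode as well.

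Several ingredients are standard: multilevel sampling \cite{H,G}, policy iteration for stopping problems and its multilevel version \cite{KS,BLS}, martingales estimated by nested simulation \cite{AB}, and the performance difference identity \cite{KL}. The lower bound adapts the hidden leaf argument of \cite{KMN} to switching costs.

Section \ref{sec:frame} gives the assumptions and the results, and Section \ref{sec:prel} introduces the objects used by the algorithm. Sections \ref{sec:thin} and \ref{sec:half} contain its two steps, which are combined in Section \ref{sec:poly}. Section \ref{sec:nodom} treats laws that are not dominated. Two accessory estimates and the time discretization are in the appendices.

\section{Framework and objectives}\label{sec:frame}

Let $W$ be a $d$-dimensional Brownian motion and $p$ an independent non-explosive marked point process with marks in a Borel space $E$. Let $(\mathcal F_t)$ be their completed natural filtration. The compensator of $p$ is $\phi_t(de)dA_t$, where $\phi_t$ is a probability kernel, $A$ is continuous and $A_0=0$.

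Let $\mathcal J=\{1,\dots,m\}$, $m\geq2$. Mode $i$ has an $\mathcal F_T$-measurable terminal gain $\xi^i$, progressive running gains $f^i,g^i$, a predictable field $\rho^i$ and a progressive drift $\mu^i\in\mathbb R^d$. A strategy $\mathbf a=(\theta_k,\alpha_k)_{k\geq0}$ consists of nondecreasing stopping times and $\mathcal F_{\theta_k}$-measurable modes. It starts from $(\theta_0,\alpha_0)=(0,i)$, and a.s.\ $\theta_k=T$ for large $k$. Put $a_s=\alpha_{k-1}$ on $(\theta_{k-1},\theta_k]$ and
\[
M^{\mathbf a}_t=\int_0^t\!\int_E(\rho_s^{a_s}(e)-1)\tilde p(ds\,de)+\int_0^t\mu^{a_s}_sdW_s,\qquad d\PP^{\mathbf a}=\mathcal E(M^{\mathbf a})_T\,d\PP .
\]
The value is
\[
\mathcal V^i=\sup_{\mathbf a}\E^{\mathbf a}\Big[\xi^{a_T}+\int_0^Tf^{a_s}_sdA_s+\int_0^Tg^{a_s}_sds-\sum_{k\ge1}C_{\theta_k}(\alpha_{k-1},\alpha_k)\ind_{\theta_k<T}\Big].
\]
For $\mu=0$ this is the problem of \cite{F}, where $\mathcal V^i$ is identified with $Y^i_0$. Our proofs do not use that identification.

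Fix $L\ge1$, $\kappa>0$ and $\gamma\in(0,1/2]$. We call a cost matrix $C$ \emph{non-degenerate} if $C(i,i)=0$ and
\begin{equation}\label{tri}
\kappa\le C(i,j)\le L,\qquad C(i,j)+C(j,l)-C(i,l)\ge\kappa\qquad\text{whenever } i\ne j,\ j\ne l .
\end{equation}
For a matrix, $|\cdot|$ is the largest absolute value of an entry.

\begin{Asmpt}{(A)}\label{A}
\leavevmode
\begin{enumerate}[label=\roman*)]
\item $T$, $A_T$, $|\xi^i|$, $|f^i|$, $|g^i|$ and the Euclidean norm $|\mu^i|$ are at most $L$, and $0\le\rho^i\le L$.
\item $C_t$ is continuous, adapted and non-degenerate, and $\xi^i\ge\xi^j-C_T(i,j)$.
\item For every stopping time $\tau\leq T$ and every $s>0$,
\[
\E\Big[\sup_{\tau\le t\le(\tau+s)\wedge T}|C_t-C_\tau|^2\,\Big|\,\mathcal F_\tau\Big]\le L^2s^{2\gamma}.
\]
\end{enumerate}
\end{Asmpt}

The process $A$ may be singular and the fields $\rho^i$ may vanish.

For $N\ge1$ let $\Theta_t=t+A_t$ and $\tau_k=\inf\{t:\Theta_t\ge2Lk/N\}\wedge T$, so that $\tau_N=T$. Let $X_k$ be a random element of a Borel space that generates $\mathcal F_{\tau_k}$ up to null sets; it represents the history at $\tau_k$. The \emph{simulator} takes a value of $X_k$ and a mode $j$. It returns an independent sample of $X_{k+1}$ from its conditional law in mode $j$, with the running gain collected on the way. The costs and terminal gains at any state so obtained can be read off.

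The \emph{work} of an algorithm is the number of simulator calls, operations on real numbers (arithmetic, comparison, rounding) and uniform random numbers that it uses. States are only stored and handed back to the simulator.

\begin{teo}\label{main}
Let Assumption \ref{A} hold. There are $c$ and $\beta$, depending only on $m,L,\kappa,\gamma$, such that for every $\eps\in(0,1/2]$ and a suitable $N\le c\eps^{-\beta}$:
\begin{enumerate}[label=\roman*)]
\item an algorithm with work at most $c\eps^{-\beta}$ returns $\hat{\mathcal V}$ with $\E|\hat{\mathcal V}-\mathcal V^i|^2\le\eps^2$;
\item there is a randomized strategy with expected gain at least $\mathcal V^i-\eps$, whose decisions along a run are computed with total work at most $c\eps^{-\beta}$.
\end{enumerate}
\end{teo}

We deduce this from a theorem in discrete time. Let $S=S_0\sqcup\dots\sqcup S_N$ be a Borel space, let $t(x)$ be the date of $x\in S$, and let $P^j$, $j\in\mathcal J$, be kernels from each $S_t$ to $S_{t+1}$. At a date $t<N$ the controller is in state $X_t$ and mode $I_t$. She chooses $J_t$ as a possibly random function of the past and pays $C(X_t,I_t,J_t)$. Then $X_{t+1}$ is drawn from $P^{J_t}(X_t,\cdot)$, she receives $r^{J_t}(X_t,X_{t+1})$, and $I_{t+1}=J_t$. At date $N$ she receives $\xi^{I_N}(X_N)$.

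All data are measurable, and the simulator samples from $P^j(x,\cdot)$. Let $V^i(x)$ be the value, and let $\PP^i_x$ be the law of the chain that stays in mode $i$.

\begin{Asmpt}{(D)}\label{D}
$|\xi^i|\le L$, $|r^i|\le L/N$, every $C(x)$ is non-degenerate, and $\xi^i\ge\xi^j-C(i,j)$ on $S_N$.
\end{Asmpt}

\begin{Asmpt}{(C)}\label{C}
For all $i$, $x$ and $b\geq1$, \ $\E^i_x\max_{t(x)\le t\le (t(x)+b)\wedge N}|C(X_t)-C(x)|\le L(b/N)^\gamma$.
\end{Asmpt}

\begin{Asmpt}{(H)}\label{H}
For all $i,j$ and $x\notin S_N$, \ $1-\int\sqrt{P^i(x,dy)P^j(x,dy)}\le L/N$.
\end{Asmpt}

The bound \ref{H} on the Hellinger distance is the quantitative form of domination that we need.

\begin{teo}\label{disc}
Let \ref{D}, \ref{C} and \ref{H} hold, and let $\eps\in(0,1/2]$. For every $(x,i)$, conclusions i) and ii) of Theorem \ref{main} hold for $V^i(x)$, with work at most $c(N/\eps)^\beta$. The constants depend only on $m,L,\kappa,\gamma$.
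\end{teo}

\begin{teo}\label{nodom}
Let $\eps\in(0,1/8]$ and $k=\lfloor\log_2(1/(4\eps))\rfloor$.
\begin{enumerate}[label=\roman*)]
\item Under \ref{D} alone, $V^i(x)$ can be estimated with root mean square error at most $\eps$ and work at most $(N/\eps)^{c\log(1/\eps)}$, where $c$ depends only on $m,L,\kappa$.
\item Let $N\geq k$, and consider the problems satisfying \ref{D} with $m=2$, $L=2$ and $C(1,2)=C(2,1)=\kappa=1$. They all satisfy \ref{C}. An algorithm with root mean square error at most $\eps$ on all of them has worst-case work at least $\frac12\lfloor N/k\rfloor^k$.
\end{enumerate}
\end{teo}

For $N\ge1/\eps$, the logarithms of both bounds are of order $\log N\cdot\log(1/\eps)$.

\section{Regret, filters and policies}\label{sec:prel}

Assumptions \ref{D}, \ref{C} and \ref{H} are in force until the end of Section \ref{sec:poly}. The letter $c$ denotes constants that depend only on $m,L,\kappa,\gamma$. We often omit the state from the notation, and sums over $t$ run over the decision dates $t<N$. Every call to a randomized procedure uses fresh randomness. Put
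\[
u=\kappa/10,\qquad \Delta_0=5L,\qquad c_0=5L/\kappa,\qquad n_0=40c_0^2 .
\]

Let $\bar V$ be bounded, with $\bar V^i=\xi^i$ on $S_N$. Its \emph{continuation values} are
\[
\bar H^j(x)=\int\big(r^j(x,y)+\bar V^j(y)\big)P^j(x,dy).
\]
For any strategy $\sigma$ started at $(x,i)$, a telescoping sum gives
\begin{equation}\label{tele}
\bar V^i(x)-\operatorname{Gain}(\sigma)=\E^\sigma\sum_t\big(\bar V^{I_t}-\bar H^{J_t}+C(I_t,J_t)\big)(X_t),
\end{equation}
where $\operatorname{Gain}$ is the expected total gain.

Let $H$ be the continuation values of $V$. Then $V^i=\max_j(H^j-C(i,j))$ and $|V|,|H|\le2L$. The loss of a decision is
\[
\ell(x,i,j)=V^i(x)-H^j(x)+C(x,i,j)\in[0,5L].
\]
By \eqref{tele}, the regret $\Reg(\sigma)=V^i(x)-\operatorname{Gain}(\sigma)$ equals $\E^\sigma\sum_t\ell(X_t,I_t,J_t)$. The number $\nu$ of switches satisfies $\kappa\E^\sigma\nu\le4L+\Reg(\sigma)$. Hence
\begin{equation}\label{nu}
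\E^\sigma\nu\le c_0\big(1+\Reg(\sigma)/\Delta\big),\qquad 0<\Delta\le\Delta_0 .
\end{equation}

\begin{defi}
For a function $w(x,i)\ge0$, let $\|w\|_\Delta$ be the smallest constant such that
\[
\E^\sigma\sum_tw(X_t,I_t)\le\|w\|_\Delta\big(1+\Reg(\sigma)/\Delta\big)
\]
for all strategies and all starting points.
\end{defi}

This quantity is subadditive in $w$, nondecreasing in $\Delta$, and at most $N\sup w$. We use it to count both dates and work.

By \ref{H} and induction, the Hellinger affinity of $\PP^i_x$ and $\PP^j_x$ over $b$ steps is at least $1-Lb/N$. Therefore, for any event $B$ determined by these steps,
\begin{equation}\label{tv}
|\PP^i_x(B)-\PP^j_x(B)|\le\sqrt{2Lb/N}.
\end{equation}
This remains true if we adjoin auxiliary variables whose conditional law given the path is the same under both measures.

The margin of mode $j$ over its obstacle is
\[
\Gamma^j=\min_{l\ne j}\big(H^j-H^l+C(j,l)\big).
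\]
For every $l$ we have $H^j-C(i,j)\ge H^l-C(i,l)-\ell(i,j)$. So \eqref{tri} gives
\begin{equation}\label{margin}
\Gamma^j(x)\ge\kappa-\ell(x,i,j),\qquad j\ne i .
\end{equation}
The next two lemmas are proved in Appendix \ref{app:coarse}.

\begin{lemma}\label{coarse}
For $\eta\in(0,1/2]$ and $x\notin S_N$, work $cN\log(1/\eta)$ suffices to compute numbers $\hat\Gamma^j$ such that $\max_j|\hat\Gamma^j-\Gamma^j(x)|\le u$ with probability at least $1-\eta$.
\end{lemma}

\begin{lemma}\label{cross}
For all $i,j,x$, the $\PP^i_x$-expected number of downcrossings of $[4u,6u]$ by $(\Gamma^j(X_t))_{t<N}$ is at most $c$.
\end{lemma}

Until the last step of Section \ref{sec:poly} we suppose that we have an \emph{oracle}. For one unit of work it returns random numbers $\hat\Gamma^j$ such that $|\hat\Gamma^j-\Gamma^j(x)|\le u$ surely. No constant below depends on the law of its output.

\begin{defi}
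A \emph{filter} $D$ is a randomized procedure that answers ``open'' or ``closed'' at $(x,i)$, and is surely closed if $\Gamma^i(x)>2u$. We write $q_D(x,i)$ for the probability of ``open'' and $w_D(x,i)$ for the mean work.
\end{defi}

In the \emph{$D$-problem} the filter is called at each $(X_t,I_t)$, and a switch is allowed only if it is open. The value $V_D$ of this problem and its continuation values $H_D$ satisfy
\[
V^i_D=H^i_D+q_DG^i_D,\qquad G^i_D=\max_j\big(H^j_D-C(i,j)\big)-H^i_D\ge0 .
\]
The \emph{error} of $D$ is $e(D)=\sup(V-V_D)\le4L$. Note that $0\le H-H_D\le e(D)$.

A \emph{policy} $\pi$ is a randomized procedure that returns a decision $J$ at $(x,i)$. We write $w_\pi(x,i)$ for its mean work, $v^i(x)$ for the expected gain of using it at all dates, and $h^j(x)$ for the continuation values of $v$.

\begin{defi}\label{pol}
Let $0<\Delta\le\Delta_0$ and $\W\ge N$. We call $\pi$ a \emph{$\Delta$-policy of work $\W$} if the following conditions hold at all states and modes.
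\begin{enumerate}[label=(P\arabic*)]
\item $V^i-v^i\le\Delta$, and $J=i$ surely if $\Gamma^i>2u$.
\item $\E[\ell(x,i,J)^2]\le\Delta^2$.
\item The function $\bar q(x,i)=\E\big[(1+\ell(x,i,J)^2/\Delta^2)\ind_{J\ne i}\big]$ satisfies $\|\bar q\|_\Delta\le n_0$.
\item $\|w_\pi\|_\Delta\le\W$, and each $h^j(x)$ has an unbiased estimator with variance at most $\Delta^2$ and mean work at most $\W$.
\end{enumerate}
\end{defi}

For such a policy $0\le H-h\le\Delta$. The expected sum of a function $w\geq0$ along a run of $\pi$, or along an initial segment of a run, is at most $2\|w\|_\Delta$.

The policy $\pi_0$ that never switches is a $\Delta_0$-policy of work $cN$. Its estimator is the gain of one simulated path.

\section{Thinning the switching dates}\label{sec:thin}

The following proposition reduces the number of open dates of a filter to a power of the desired relative precision. The new number depends neither on the old number nor on $N$.

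\begin{prop}\label{thin}
There is a constant $c_1\geq1$ with the following property. Let $\pi$ be a $\Delta$-policy of work $\W$, let $n\geq1$, and let $D$ be a filter with
\[
e(D)\le\min(\Delta,u),\qquad\|q_D\|_\Delta\le n,\qquad\|w_D\|_\Delta\le\W_D .
\]
Then for every integer $R\ge c_1$ there is a filter $D'$ with
\[
e(D')\le e(D)+c_1\Delta/R,\qquad\|q_{D'}\|_\Delta\le c_1R^4,\qquad\|w_{D'}\|_\Delta\le c_1(nR)^4(\W_D+\W).
\]
\end{prop}

\begin{proof}
If $R^2\ge N$, take $D'=D$. Otherwise let $b=\lceil N/R^2\rceil\le2N/R^2$.

\medskip\noindent\textit{Step 1: construction.}
Fix $i\ne j$ and put $z=h^i-h^j+C(i,j)$. This is the disadvantage of switching from $i$ to $j$, as judged by $\pi$. Averaging $\lceil2(nR)^2\rceil$ copies of the estimators in (P4) gives an estimator $\hat z$ with
\begin{equation}\label{zhat}
\E|\hat z-z|\le\Delta/(nR).
\end{equation}
For the pair $(i,j)$ we define four random objects at a state $y$.
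\begin{itemize}
\item The \emph{label} $\lambda$. Call $D$ at $(y,i)$. If it is open, call the oracle and compute $\hat z(y)$. If moreover $\hat\Gamma^j\ge7u$ and $\hat z\le3\Delta$, put $\lambda=\lceil R\hat z/\Delta\rceil$. In all other cases put $\lambda=\infty$.
\item The \emph{alarm}, drawn independently of the label. It rings if $t(y)$ is $N$ or a multiple of $b$, or if a call of $\pi$ at $(y,i)$ returns $J\ne i$, or if a call of the oracle returns $\hat\Gamma^j\le3u$.
\item A \emph{trial at level $a$}. Simulate the chain from $y$ in mode $i$, with labels and alarms, up to the first date $\zeta>t(y)$ at which the alarm rings. The trial succeeds if no date strictly between $t(y)$ and $\zeta$ has a label $\le a$. Its success probability $p_a(y)$ is nonincreasing in $a$.
\item The \emph{flag}. If $\lambda=\infty$, then $y$ is not flagged. If $\lambda\le-3R$, it is flagged. Otherwise run $R$ independent trials at level $\lambda$, and flag $y$ if at least one succeeds.
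\end{itemize}
Trials do not involve flags, so the definition is not circular.

At $(y,i)$ the filter $D'$ calls $D$ once. Using that answer, it draws a label and a flag for every $j\ne i$. It is open if there is a flag for some $j$. In particular, $D'$ can be open only if $D$ is.

\medskip\noindent\textit{Step 2: work.}
After its first transition, a trial follows an initial segment of a run of $\pi$. It therefore meets at most $2n$ open dates of $D$ on average, and its mean work is at most
\[
cN+2\W+2\W_D+cn(nR)^2\W\le cn^3R^2(\W_D+\W).
\]
Hence $w_{D'}\le w_D+c+c\,q_D\,n^3R^3(\W_D+\W)$. This gives the bound on $\|w_{D'}\|_\Delta$.

\medskip\noindent\textit{Step 3: number of open dates.}
By a union bound,
\begin{equation}\label{union}
q_{D'}(y,i)\le\sum_{j\ne i}\Big(\PP(\lambda\le-3R)+R\sum_{-3R<a\le3R}\PP(\lambda=a)p_a(y)\Big).
\end{equation}
Fix a strategy $\sigma$. If $z(y)>-2\Delta$, then $\PP(\lambda\le-3R)\le q_D/n$ by \eqref{zhat}. If $z(y)\le-2\Delta$, then $\ell(y,i,i)\ge-z(y)-\Delta\ge\Delta$. At each visit to such a pair $(y,i)$, the strategy either switches or loses at least $\Delta$. So the expected number of these visits is at most $\E^\sigma\nu+\Reg(\sigma)/\Delta$. By \eqref{nu}, the first terms in \eqref{union} contribute at most $c$ to $\|q_{D'}\|_\Delta$.

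Now fix $j$ and $a$. Cut the run of $\sigma$ into at most $\nu+1$ stretches on which $I_t$ is constant. Consider a stretch with $I_t=i\ne j$. Prolong it from its last state by an independent path in mode $i$, and draw labels and alarms along the whole prolonged path. Conditionally on the past at any date of the stretch, the rest of this path is a chain in mode $i$.

Call a date $t$ of the stretch a \emph{last chance} if its label is $a$ and no label $\le a$ occurs strictly between $t$ and the next alarm. Its conditional probability is $\PP(\lambda=a)p_a(X_t)$, which is the term in \eqref{union}.

If $t<t'$ are consecutive last chances of a stretch, an alarm rings in $(t,t']$. If that alarm is due to the oracle, then $\Gamma^j\le4u$ at its date. Since the label at $t$ is finite, $\Gamma^j(X_t)\ge6u$, and a downcrossing has occurred. So the number of last chances in a stretch is at most one, plus the number of downcrossings, plus the number of alarms of the other two kinds. Summing over the stretches and using Lemma \ref{cross}, \eqref{nu} and (P3), we bound the expected number of last chances by
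\[
c(1+\E^\sigma\nu)+\E^\sigma\sum_t\bar q(X_t,I_t)+R^2\le cR^2\big(1+\Reg(\sigma)/\Delta\big).
\]
With \eqref{union} this gives $\|q_{D'}\|_\Delta\le cR^4$.

\medskip\noindent\textit{Step 4: postponing one switch.}
Write $\tilde V,\tilde H,\tilde G$ for $V_{D'},H_{D'},G_{D'}$. Put $\Delta'=\max(\Delta,e(D'))$ and $\delta^l=\tilde H^l-h^l$. Then
\[
\delta^l(y)=\int(\tilde V^l-v^l)\,dP^l(y,\cdot),\qquad|\tilde V^l-v^l|\le\Delta' .
\]
For fixed $i\ne j$, the advantage of switching in the $D'$-problem is
\[
F=\tilde H^j-C(i,j)-\tilde H^i=\delta^j-\delta^i-z .
\]
Fix $x\notin S_N$ and an integer $a\in(-3R,3R]$. Run the chain from $x$, with labels, flags and alarms. Let $\zeta$ be the first alarm after $t(x)$, and let $\tau$ be the first flagged date after $t(x)$ with a label $\le a$ (infinite if there is none). Put $\varphi_a=\PP^i_x(\tau\ge\zeta)$. We claim that
\begin{equation}\label{post}
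F(x)\le a\Delta/R-z(x)+5\Delta'\varphi_a+c\Delta'/R .
\end{equation}

We first consider the current mode. At a non-terminal state, let $s$ be the probability of an alarm, and $\chi\le q_{D'}$ the probability of a flag with a label $\le a$. We have
\[
\tilde V^i-v^i=\E[\tilde V^i-h^J+C(i,J)],
\]
where $J$ is the decision of $\pi$ used in the alarm. The variable in brackets is always at least $\tilde V^i-V^i\ge-\Delta'$. If the alarm does not ring, then $J=i$, and the variable equals $\delta^i+q_{D'}\tilde G^i\ge\delta^i+\chi F$. Therefore
\[
\tilde V^i-v^i\ge-s\Delta'+(1-s)\big((1-\chi)\delta^i+\chi(\delta^j-z)\big).
\]
Iterating this inequality along the chain gives
\begin{equation}\label{modei}
\delta^i(x)\ge\E^i_x\big[(\delta^j-z)(X_\tau);\tau<\zeta\big]-\Delta'\varphi_a .
\end{equation}

We now consider the target mode. If the alarm does not ring at $y$, then $\Gamma^j(y)>2u$. Neither $D'$ nor $\pi$ allows a switch out of $j$ there, so $\tilde V^j-v^j=\delta^j$ at $y$. Run the chain in mode $j$, keeping the same rules for labels, flags and alarms. Optional stopping gives
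\[
\delta^j(x)=\E^j_x\big[(\tilde V^j-v^j)(X_{\tau\wedge\zeta})\big].
\]
The integrand is bounded by $\Delta'$ and depends on at most $b$ steps. So \eqref{tv} yields
\begin{equation}\label{modej}
\delta^j(x)\le\E^i_x\big[\delta^j(X_\tau);\tau<\zeta\big]+\Delta'\varphi_a+c\Delta'/R .
\end{equation}

On $\{\tau<\zeta\}$ we have $z(X_\tau)\le a\Delta/R+|\hat z-z|(X_\tau)$. We bound this estimation error by the sum of the errors at all open dates of $D$ between $t(x)$ and $\zeta$. By \eqref{zhat}, that sum has mean at most $2\Delta/R$. As $|a|\le3R$,
\[
\E^i_x[z(X_\tau);\tau<\zeta]\le a\Delta/R+3\Delta\varphi_a+2\Delta/R .
\]
Subtracting \eqref{modei} from \eqref{modej} now proves \eqref{post}.

\medskip\noindent\textit{Step 5: waiting rarely fails.}
We claim that
\begin{equation}\label{fail}
\PP(x\text{ is not flagged}\mid\lambda=a)\,\varphi_a\le1/R .
\end{equation}
Give $y_0=x$ the label $a$, and let $y_1,y_2,\dots$ be the later states before $\zeta$ with labels $\le a$. The left side of \eqref{fail} is the probability that no $y_k$ is flagged.

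Condition on the history up to and including the label of $y_k$. Then $y_k$ is the last of the list with probability $p=p_a(y_k)$. Independently, it is flagged with some probability $\chi_k\ge1-(1-p)^R$, because its label is at most $a$. Moreover
\[
(1-\chi_k)p\le p(1-p)^R\le\frac{1-(1-p)^R}{R}\le\frac{\chi_k}{R}.
\]
So the probability that $y_k$ is last and that none of $y_0,\dots,y_k$ is flagged is at most $1/R$ times the probability that $y_k$ is the first flagged one. Summing over $k$ gives \eqref{fail}.

\medskip\noindent\textit{Step 6: error.}
Let $\sigma$ be the optimal strategy of the $D$-problem that chooses, when the filter is open, the first maximizer $j=j(x,i)$ of $H^j_D-C(i,j)$. Consider $(x,i)$ with $j\ne i$ and $q_D(x,i)>0$. Then $\ell(x,i,j)\le e(D)\le u$. So $\Gamma^j(x)\ge9u$ by \eqref{margin}, and the condition $\hat\Gamma^j\ge7u$ surely holds. Also $z(x)\le e(D)+\Delta\le2\Delta$.

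Suppose that $F(x)>0$, and condition on $D$ being open at $(x,i)$. There are two ways in which $x$ can fail to be flagged for $j$.

The first is $\hat z>3\Delta$, which has probability at most $1/R$ by \eqref{zhat}. On this event $F(x)\le2\Delta'-z(x)\le2\Delta'+|\hat z-z(x)|$.

The second is that the label is some $a\in(-3R,3R]$ and all trials fail. Then $a\Delta/R-z(x)\le\Delta/R+|\hat z-z(x)|$, and we use \eqref{post} and \eqref{fail}.

Taking expectations in the two cases gives
\begin{equation}\label{oneswitch}
\PP(D'\text{ closed}\mid D\text{ open})\,F(x)^+\le c\Delta'/R .
\end{equation}

Apply \eqref{tele} to $\tilde V$ and $\sigma$. The mean summand at $(x,i)$ is nonnegative if $j(x,i)=i$. Otherwise, by \eqref{oneswitch}, it is
\[
q_{D'}\tilde G^i-q_DF\ge-(q_D-q_{D'})F^+\ge-c\,q_D\Delta'/R ,
\]
and $q_D$ is the probability that $\sigma$ switches there. Since $\E^\sigma\nu\le2c_0$, we obtain
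\[
e(D')\le e(D)+c_2\max(\Delta,e(D'))/R
\]
for a constant $c_2$. For $R\ge2c_2$ this implies $e(D')\le2\Delta$, and then $e(D')\le e(D)+2c_2\Delta/R$.
\end{proof}

\section{Halving the error of a policy}\label{sec:half}

A problem with a bounded number of open dates can be solved by nested simulation. We must do this in a way that restores all the properties in Definition \ref{pol}, with the same $n_0$.

\begin{prop}\label{half}
Let $\pi$ be a $\Delta$-policy of work $\W$, and let $D$ be a filter with
\[
e(D)\le\Delta/8,\qquad\|q_D\|_\Delta\le n,\qquad\|w_D\|_\Delta\le\W_D .
\]
Then there is a $(\Delta/2)$-policy of work $c(n)(\W_D+\W)$, where $c(n)$ depends only on $n,m,L,\kappa$.
\end{prop}

\begin{proof}
Let $D_+$ be the filter that calls $D$ and $\pi$ independently, and is open if $D$ is open or if the decision $J$ of $\pi$ is a switch. Write $q_+,V_+,H_+,G_+$ for the associated functions. We have $\|q_+\|_\Delta\le n_+:=n+n_0$ and $e(D_+)\le\Delta/8$. Since $\pi$ can be played in the $D_+$-problem, $h\le H_+\le H$.

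\medskip\noindent\textit{Step 1: estimating $H_+$.}
We claim that, for every $\eta>0$, $H^j_+(x)$ can be estimated with root mean square error at most $\eta\Delta$ and mean work at most $c(n,\eta)(\W_D+\W)$.

Run the chain from $x$ in mode $j$. Let $\tau$ be the first date after $t(x)$ at which $D_+$ is open, or $N$ if there is none. Put $h_0=h$ and
\[
h^j_{k+1}(x)=\E^j_x\Big[\sum_{t<\tau}r^j(X_t,X_{t+1})+\ind_{\tau<N}\max_l\big(h^l_k-C(j,l)\big)(X_\tau)+\ind_{\tau=N}\xi^j(X_N)\Big].
\]
This recursion is monotone and has $H_+$ as a fixed point. The function $h^j$ satisfies the same formula with the maximum replaced by $h^J-C(j,J)$, where $J$ is the decision of $\pi$ drawn at $\tau$. Hence $h\le h_k\le H_+$, and
\begin{equation}\label{nest}
h^j_{k+1}(x)=h^j(x)+\E^j_x\,\Xi,\qquad\Xi=\ind_{\tau<N}\Big(\max_l\big(h^l_k-C(j,l)\big)-h^J+C(j,J)\Big)(X_\tau).
\end{equation}
Follow an optimal strategy of the $D_+$-problem for its first $k$ open dates. This shows that $H_+-h_k$ is at most $\Delta$ times the probability that the strategy meets at least $k$ open dates. Thus
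\[
0\le H_+-h_k\le2n_+\Delta/k .
\]

Next, $0\le\Xi\le\Delta+\ell(X_\tau,j,J)$ on $\{\tau<N\}$. By independence and (P2), at every state
\[
\E[\ell(j,J)^2\ind_{D_+\text{ open}}]\le\Delta^2(q_D+\bar q).
\]
After its first transition, the path up to $\tau$ is an initial segment of a run of $\pi$. Therefore $\E\,\Xi^2\le(2+4n_+)\Delta^2$, and one sample of $(X_\tau,J)$ has mean work at most $c(\W_D+\W)$.

Suppose that $h_k$ and $h$ can be estimated with root mean square error $\eta'\Delta$. Average $M$ samples of $\Xi$ in \eqref{nest}, with these estimates inserted. The resulting estimate of $h_{k+1}$ has root mean square error at most
\[
\Big(\sqrt{(2+4n_+)/M}+(m+2)\eta'\Big)\Delta .
\]
By (P4) and induction, each $h_k$ can be estimated within $\eta\Delta/2$ with mean work $c(n,k,\eta)(\W_D+\W)$. Taking $k=\lceil4n_+/\eta\rceil$ proves the claim.

\medskip\noindent\textit{Step 2: the new policy.}
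Put $\theta=\Delta/(16c_0)$ and $s=\theta/(2n_+)$. At $(x,i)$ the policy $\pi'$ calls $D_+$, and stays in mode $i$ if it is closed. If it is open, $\pi'$ uses Step 1 to compute estimates $\hat H^j$ whose error $\mathsf e=\max_j|\hat H^j-H^j_+|$ satisfies $\E\,\mathsf e^2\le s^2$. Let
\[
\hat G=\max_j\big(\hat H^j-C(i,j)\big)-\hat H^i .
\]
With probability $\min(1,\hat G/\theta)$ the policy switches to the first maximizer, and otherwise it stays.

Write $J'$ for its decision and $q'$ for its probability of switching. Write $v',h',\bar q'$ for the quantities of Definition \ref{pol}, with $\Delta/2$ in place of $\Delta$. By construction $\pi'$ does not switch when $\Gamma^i>2u$, and $\|w_{\pi'}\|_\Delta\le c(n)(\W_D+\W)$.

When $D_+$ is open, let $\ell_+=\max_j(H^j_+-C(i,j))-H_+^{J'}+C(i,J')$. Then $|\hat G-G^i_+|\le2\mathsf e$, and
\begin{equation}\label{lplus}
\ell_+\le2\mathsf e+\ind_{J'=i}\min(\hat G,\theta),\qquad\ell(x,i,J')\le\Delta/8+\ell_+ .
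\end{equation}

\textit{Proof of (P1).} By \eqref{lplus}, $\E[\ell_+\ind_{\rm open}]\le2sq_++\theta q'$. Apply \eqref{tele} to $V_+$ and use \eqref{nu}:
\[
\Reg(\pi')\le\frac\Delta8+(2sn_++\theta c_0)\Big(1+\frac{\Reg(\pi')}\Delta\Big)\le\frac\Delta4+\frac{\Reg(\pi')}8 .
\]
Hence $\Reg(\pi')\le\Delta/2$ from every starting point.

\textit{Proof of (P2).} By \eqref{lplus}, the event that $D_+$ is open contributes at most $(\Delta/8+\theta+2s)^2\le\Delta^2/16$ to $\E[\ell(x,i,J')^2]$. Let $\ell_0=\ell(x,i,i)$. We have
\[
(1-q_D)\ell_0\le V^i-V^i_D\le\Delta/8,\qquad\PP(J=i)\ell_0\le V^i-v^i\le\Delta .
\]
So the event that $D_+$ is closed contributes $(1-q_D)\PP(J=i)\ell_0^2\le\Delta^2/8$. The total is less than $(\Delta/2)^2$.

\textit{Proof of (P3).} We have
\[
q'\le\min(1,q_+G^i_+/\theta)+2sq_+/\theta,
\]
and the last term has $\|\cdot\|_\Delta$ at most $1$. Apply \eqref{tele} to $V_+$ and an arbitrary strategy $\sigma$. The left side is at most $\Reg(\sigma)$. The summand equals $q_+G_+^{I_t}$ when $\sigma$ stays, and is at least $-\Delta$ when it switches. Therefore
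\[
\E^\sigma\sum_t\min(1,q_+G_+^{I_t}/\theta)\le\E^\sigma\nu+\frac{\Reg(\sigma)+\Delta\E^\sigma\nu}{\theta}\le33c_0^2\Big(1+\frac{\Reg(\sigma)}\Delta\Big).
\]
So $\|q'\|_\Delta\le34c_0^2$, whatever the value of $n$. When $\pi'$ switches, its loss is at most $\Delta/8+2\mathsf e$. Hence $\bar q'\le\frac98q'+32q_+s^2/\Delta^2$, and
\[
\|\bar q'\|_{\Delta/2}\le\|\bar q'\|_\Delta\le40c_0^2=n_0 .
\]

\medskip\noindent\textit{Step 3: the estimator in (P4).}
From $x$, make one transition in mode $j$ and then run $\pi'$. At each state of this run, also draw an independent decision $J_t$ of $\pi$. If $J_t=J'_t=I_t$, put $\Upsilon_t=0$. Otherwise put
\[
\Upsilon_t=\big(\hat h^{J'_t}-C(I_t,J'_t)-\hat h^{J_t}+C(I_t,J_t)\big)(X_t),
\]
where the $\hat h$ are fresh unbiased estimators for $\pi$. Identity \eqref{tele}, applied to $v$ and $\pi'$, gives
\[
\E\sum_t\Upsilon_t=h'^j(x)-h^j(x).
\]

We have $|\Upsilon_t|\le\ell(I_t,J_t)+\ell(I_t,J'_t)+\Delta$ plus the two estimation errors. Let $B_t$ be the event that $J_t$ or $J_t'$ is a switch. By independence, and by (P2) for both policies,
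\[
\E\big[(\Delta^2+\Upsilon_t^2)\ind_{B_t}\mid X_t,I_t\big]\le c\Delta^2(\bar q+\bar q')(X_t,I_t).
\]
By (P3) for both policies, $\E\sum_t\Upsilon_t^2\le c\Delta^2$ and $\E\sum_t|\Upsilon_t|\le c\Delta$, from every starting point. The Markov property then gives
\[
\E\Big(\sum_t|\Upsilon_t|\Big)^2=\E\sum_t\Upsilon_t^2+2\,\E\sum_t|\Upsilon_t|\sum_{t'>t}|\Upsilon_{t'}|\le c\Delta^2 .
\]
One sample of $\sum_t\Upsilon_t$ has mean work at most $2\|w_{\pi'}\|_\Delta+c\W$, because $\E\sum_t\ind_{B_t}\le4n_0$.

Now add the average of $8$ copies of $\hat h^j(x)$ to the average of a sufficiently large constant number of copies of $\sum_t\Upsilon_t$. This is an unbiased estimator of $h'^j(x)$. Its variance is at most $\Delta^2/8+\Delta^2/8=(\Delta/2)^2$, and its mean work is at most $c(n)(\W_D+\W)$.
\end{proof}

\section{The polynomial bound}\label{sec:poly}

If all $N$ dates were thinned with the latest policy, the work would be multiplied by a power of $N$ at every halving. We therefore thin in several passes. The early passes use old and cheap policies, and the latest policy only sees a bounded number of dates.

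\begin{proof}[Proof of Theorem \ref{disc}]
Let $\Delta_k=2^{-k}\Delta_0$. Suppose that, for $l\le k$, we have a $\Delta_l$-policy $\pi_l$ of work $\W_l$, with $\W_0=cN$.

Let $D_{-1}$ be the filter that is open at $(x,i)$ when the oracle returns $\hat\Gamma^i\le u$. It is surely open if $\Gamma^i\le0$, and staying is optimal if $\Gamma^i>0$. Hence $e(D_{-1})=0$. Also $\|q_{D_{-1}}\|_\Delta\le N$ and $\|w_{D_{-1}}\|_\Delta\le cN$ for every $\Delta$.

Put $d_0=k$ and $d_{a+1}=\lfloor d_a/2\rfloor$, up to the first index $a_*$ with $d_{a_*}=0$. For $a=0,\dots,a_*$, obtain $D_a$ from $D_{a-1}$ by Proposition \ref{thin}, using
\[
\pi=\pi_{k-d_a},\qquad R=R_a=R_*4^{d_a}.
\]
Here $R_*\geq c_1$ is a constant integer with $2c_1/R_*\le\min(1/8,u/\Delta_0)$.

Pass $a$ adds an error of at most $c_1\Delta_k2^{-d_a}/R_*$. The $d_a$ are distinct, so all the errors $e(D_a)$ are at most $\min(\Delta_k/8,u)$. The scales $\Delta_{k-d_a}$ decrease with $a$, so the bounds on $\|\cdot\|_\Delta$ from one pass remain valid at the next. Thus the proposition applies at every pass.

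Let $Q_a$ be the bound obtained for the work of $D_a$. For $a\ge1$ we can take $n=c_1R_{a-1}^4$, and $d_{a-1}\le2d_a+1$. So there is a constant $B\geq1$ with
\[
Q_0\le B^{k+1}N^4\W_0,\qquad Q_a\le B^{d_a+1}\big(Q_{a-1}+\W_{k-d_a}\big)\quad(a\ge1).
\]
Since $\sum_{a'\ge a}(d_{a'}+1)\le3d_a+1$, it follows that
\[
Q_{a_*}\le B^{3k+1}N^4\W_0+\sum_{l=0}^kB^{3l+1}\W_{k-l}.
\]
The last filter satisfies $\|q_{D_{a_*}}\|_{\Delta_k}\le c_1R_*^4$, which is a constant. Proposition \ref{half} therefore gives a $\Delta_{k+1}$-policy $\pi_{k+1}$ with
\[
\W_{k+1}\le B_1^{k+1}N^4\W_0+\sum_{l=0}^kB_1^{l+1}\W_{k-l}
\]
for a constant $B_1$. By induction, $\W_k\le(4B_1)^kN^4\W_0$.

Take the least $k$ with $(1+\sqrt m)\Delta_k\le\eps/2$. Then $\W_k\le cN^5\eps^{-\log_2(4B_1)}$. The estimate $\max_j(\hat h^j(x)-C(x,i,j))$ obtained from $\pi_k$, clipped to $[-2L,2L]$, has root mean square error at most $\eps/2$. The policy $\pi_k$ has regret at most $\eps/2$. Both the estimate and a run of the policy have mean work at most $c\W_k$.

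It remains to remove the oracle and to make the bound on the work deterministic. Let $\eta\in(0,1/2]$ and $Q=\lceil c\W_k/\eta\rceil$. Abort the computation after $Q$ units of work, each oracle call still counting as one unit. After an abort, return $0$, or never switch again. Replace the oracle by the procedure of Lemma \ref{coarse}, with failure probability $\eta/Q$.

For the analysis, projecting the outputs of that procedure on $[\Gamma^j-u,\Gamma^j+u]$ defines a true oracle. With the same randomness, the actual algorithm and the unaborted algorithm using this oracle differ with probability at most $2\eta$. Estimation errors are bounded by $4L$, and total gains by $(N+2)L$ in absolute value. So $\eta=\eps^2/(c'N)$, with $c'$ a large constant, gives both conclusions. The work is at most $cQN\log(Q/\eta)\le c(N/\eps)^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{grid} in the appendix, the problem on the grid $(\tau_k)$ satisfies \ref{D}, \ref{C} and \ref{H}, with constants independent of $N$. Its value is within $\eps/2$ of $\mathcal V^i$ for $N=\lceil c\eps^{-5/(2\gamma)}\rceil$. Apply Theorem \ref{disc} with accuracy $\eps/2$.
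\end{proof}

\begin{rem}\label{stop}
Theorem \ref{disc} contains optimal stopping of an arbitrary chain with $N$ dates and a reward $\psi\in[0,1]$. Take $P^1=P^2$, $r=0$, and
\[
C(1,2)=2-\psi/N,\qquad C(2,1)=2,\qquad\xi^1=\psi/N,\qquad\xi^2=2 .
\]
The assumptions hold with $L=2$, $\kappa=1$ and $\gamma=1/2$. Starting from mode $1$, a second switch is never useful, so $NV^1=\sup_\tau\E\,\psi(X_\tau)$. Thus the stopping value can be estimated within $\eps$ with work $c(N/\eps)^\beta$, for absolute constants $c$ and $\beta$.
\end{rem}

\section{The role of domination}\label{sec:nodom}

\begin{proof}[Proof of Theorem \ref{nodom} i)]
We use the usual iteration on the number of switches \cite{CL,DHP}. Let $V_0^i$ be the gain of never switching. Let $V_{l+1}^i$ be the value of the following stopping problem in mode $i$. One collects the running gains, and receives $\max_{j\ne i}(V^j_l-C(i,j))$ on stopping before date $N$, or $\xi^i$ at date $N$. By \eqref{tri}, $V_l\le V$. Moreover $V_l$ is at least the gain of any strategy with at most $l$ switches.

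Inequality \eqref{nu} only uses \ref{D}. So an optimal Markov strategy satisfies $\E\nu\le c_0$ from every starting point, and the Markov property gives $\PP(\nu>l)\le ce^{-l/c}$. Suppressing its switches after the $l$-th loses at most $4L\,\PP(\nu>l)$. Hence $V-V_K\le\eps/2$ for some $K\le c\log(1/\eps)$.

Put $\eps'=\eps/(8(K+1))$ and $\eta=(\eps'/(4L))^2/N$. We construct procedures, with outputs in $[-2L,2L]$, that estimate all components of $V_l(x)$ within $2(l+1)\eps'$ with probability at least $1-\eta$. For $l=0$, plain averaging suffices.

Given the procedure for $V_l$, adjoin its output and the accumulated running gain to the state. Add a dummy initial date, so that the initial state is not random. Replace $V_l$ by this output in the stopping reward. This changes the stopping value by at most
\[
2(l+1)\eps'+4LN\eta\le(2l+3)\eps' .
\]
By Remark \ref{stop}, after rescaling and taking a median of independent runs, the $m$ new stopping problems can be solved within $\eps'$ with probability at least $1-\eta$. This multiplies the work by at most $(N/\eps)^c$.

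After $K$ steps the work is at most $(N/\eps)^{c\log(1/\eps)}$. The root mean square error is at most $\eps/2+\eps/4+4L\sqrt\eta\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nodom} ii)]
Let $n=\lfloor N/k\rfloor$, and divide the first $kn$ decision dates into $k$ periods of $n$ dates. The initial mode is $1$ and there are no running gains. A fair coin is tossed after the last decision of each period. The state records all modes used and all coins tossed so far. In particular, $P^1(x,\cdot)$ and $P^2(x,\cdot)$ are mutually singular.

In the problem $\mathcal P_0$, the terminal gain is $2$ if some coin shows heads and a switch took place in the period that ends with the first head. Otherwise it is $0$. The expected terminal gain of any strategy is
\[
\sum_{l=1}^k\PP(\text{the first $l-1$ coins show tails, and there is a switch in period } l)\le\E\nu .
\]
So the value of $\mathcal P_0$ is $0$.

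Let $s$ be a choice of one date in each period. Let $x_s$ be the terminal state in which all coins show tails and the switches occurred exactly at the dates of $s$. The problem $\mathcal P_s$ differs from $\mathcal P_0$ only in that the terminal gain at $x_s$ is $1$. Switching at the dates of $s$ until the first head gains $2^{-k}\ge4\eps$ on average. All these problems satisfy \ref{D}, since their terminal gains are functions of the state alone.

Suppose that an algorithm has work at most $Q$. The $n^k$ states $x_s$ are distinct. So there is an $s$ such that the algorithm, run on $\mathcal P_0$, inspects $x_s$ with probability at most $Q/n^k$. Unless it does so, it behaves identically on $\mathcal P_0$ and $\mathcal P_s$. By Chebyshev's inequality, its output is less than $2\eps$ with probability at least $3/4$ on $\mathcal P_0$, and at most $1/4$ on $\mathcal P_s$. Hence $Q\ge n^k/2$.
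\end{proof}

\appendix

\section{Two estimates on the margins}\label{app:coarse}

\begin{proof}[Proof of Lemma \ref{coarse}]
Allow switches only at dates that are multiples of an integer $b$. Let $\bar V$ be the resulting value and $\bar H$ its continuation values. At these dates and at date $N$ we have $\bar V^i\ge\bar V^j-C(i,j)$, by \ref{D}. From any other state, use this inequality at the next such date, together with \eqref{tv} and \ref{C}. We obtain at every non-terminal state
\[
\bar V^i\ge\bar H^j-C(i,j)-\delta,\qquad\delta=2Lb/N+4L\sqrt{2Lb/N}+L(b/N)^\gamma .
\]
Also $\bar V^i\ge\bar H^i$. Apply \eqref{tele} to $\bar V$ and an optimal strategy of the unrestricted problem. With \eqref{nu}, this gives $0\le H-\bar H\le c_0\delta$.

Take $b=\lceil\omega N\rceil$ for a small constant $\omega>0$. Either $b=1$ and $\bar H=H$, or $b\le2\omega N$. So we can ensure that $H-\bar H\le u/4$, with at most $1+1/\omega$ permitted dates.

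Each $\bar H^j(x)$ is the mean of a bounded variable: the gain up to the next permitted date plus $\max_l(\bar H^l-C(j,l))$ at that date, or the total gain if there is no such date. We use backward induction over these boundedly many dates. Averaging a constant number of samples, with nested estimates of $\bar H$, achieves any prescribed constant mean absolute error with work $cN$.

In particular, all $\bar H^j(x)$ can be estimated within $u/4$ with probability at least $3/4$. On that event all $\Gamma^j(x)$ are known within $u$. Take coordinatewise medians of $\lceil c\log(1/\eta)\rceil$ independent runs.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cross}]
Consider a window of at most $\omega N$ steps from an arbitrary state. By \ref{C} and \eqref{tv}, we can choose the constant $\omega>0$ so that:
\begin{itemize}
\item $L\omega\le u/4$;
\item the laws of any two modes on the window differ by at most $1/(8m)$ in total variation;
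\item with $\PP^i$-probability at least $3/4$, the costs stay within $u/2$ of their initial values.
\end{itemize}
On this last event, each downcrossing of $[4u,6u]$ by $\Gamma^j$ forces some $H^l$ to change by at least $u/2$. Let $O_l$ be the largest number of non-overlapping intervals of the window over which $H^l$ changes by at least $u/2$.

Since $V^l\ge H^l$, the process $H^l(X_t)-Lt/N$ is a bounded $\PP^l$-supermartingale. On each of these intervals it changes by at least $u/4$. It therefore crosses, upwards or downwards, one of boundedly many intervals $[au/8,(a+1)u/8]$, $a\in\mathbb Z$. Doob's crossing inequality gives $\E^lO_l\le c$.

Choose a constant integer $K$ with $\PP^l(O_l\ge K)\le1/(8m)$ for all $l$. Then $\PP^i(O_l\ge K)\le1/(4m)$. So, from any state, the $\PP^i$-probability of at least $mK$ downcrossings in the window is at most $1/2$. By the strong Markov property, their expected number is at most $2mK$.

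If $\omega N\ge1$, at most $2/\omega+1$ windows cover all dates, and each boundary between windows adds at most one downcrossing. If $\omega N<1$, the number of downcrossings is less than $1/\omega$.
\end{proof}

\section{Approximation of the continuous-time problem}

\begin{prop}\label{grid}
Let Assumption \ref{A} hold, and allow switches only at the times $\tau_k$. The resulting problem satisfies \ref{D}, \ref{C} and \ref{H}, with $L$ replaced by a constant independent of $N$. Its value satisfies $0\le\mathcal V^i-V^i(X_0)\le cN^{-2\gamma/5}$.
\end{prop}

\begin{proof}
For every strategy, $d\langle M^{\mathbf a}\rangle\le L^2d\Theta$. So $e^{-L^2\Theta}\mathcal E(M^{\mathbf a})^2$ is a supermartingale, and the same holds for the exponential restarted at a stopping time. As $\Theta_T\le2L$, all these densities are martingales bounded in $L^2$ by a constant, also conditionally.

By continuity of $A$, the clock $\Theta$ increases by at most $2L/N$ on $(\tau_k,\tau_{k+1}]$. This gives \ref{D}. The Cauchy--Schwarz inequality and part iii) of Assumption \ref{A} give \ref{C}. The density $\Lambda^i$ of mode $i$ over this interval satisfies
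\[
\E[(\Lambda^i-1)^2\mid\mathcal F_{\tau_k}]\le e^{2L^3/N}-1\le c/N .
\]
Since $\frac12(\sqrt{\Lambda^i}-\sqrt{\Lambda^j})^2\le(\Lambda^i-1)^2+(\Lambda^j-1)^2$, we obtain \ref{H}.

These bounds hold outside null sets of states. The kernels of the modes are absolutely continuous with respect to the reference kernel. Working backwards from date $N$, we can therefore discard null sets so that the bounds hold everywhere and no kernel leads to a discarded state.

If $\tau_k=T$ for some $k<N$, the discrete problem allows switches at time $T$. Dropping these never decreases the gain, by part ii) of Assumption \ref{A}. Hence $V^i(X_0)\le\mathcal V^i$.

Conversely, let $\mathbf a$ be at least as good as never switching. Then $\E^{\mathbf a}\nu\le c$. Suppress its switches after the $K$-th. This does not change the law before the first suppressed switch, so it loses at most $c\,\PP^{\mathbf a}(\nu>K)\le c/K$. We may thus assume that $\nu\le K$.

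Let $\mathbf a'$ be obtained by delaying each switch to the next grid time, merging simultaneous switches and dropping those at $T$. Merging and dropping do not decrease the gain. The modes of $\mathbf a$ and $\mathbf a'$ differ on a set of $d\Theta$-measure at most $2LK/N$. By part iii) of Assumption \ref{A}, replacing the pathwise gain of $\mathbf a$ by that of $\mathbf a'$ lowers its $\PP^{\mathbf a}$-expectation by at most $cKN^{-\gamma}$.

It remains to change the probability. The martingale $\Psi=\mathcal E(M^{\mathbf a})-\mathcal E(M^{\mathbf a'})$ satisfies
\[
d\langle\Psi\rangle\le2L^2\Psi_-^2\,d\Theta+8L^2\mathcal E(M^{\mathbf a'})_-^2\ind_{a\ne a'}\,d\Theta .
\]
It\^o's formula for $e^{-2L^2\Theta}\Psi^2$ and Doob's maximal inequality give $\E\Psi_T^2\le cK/N$. The pathwise gain of $\mathbf a'$ is bounded by $cK$. So passing from $\PP^{\mathbf a}$ to $\PP^{\mathbf a'}$ costs at most $cK^{3/2}N^{-1/2}$. Since $\gamma\le1/2$,
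\[
\mathcal V^i-V^i(X_0)\le c\big(K^{-1}+K^{3/2}N^{-\gamma}\big).
\]
Take $K=\lceil N^{2\gamma/5}\rceil$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACLP} R. A\"id, L. Campi, N. Langren\'e and H. Pham. A probabilistic numerical method for optimal multiple switching problems in high dimension. \emph{SIAM J. Financial Math.} 5 (2014).

\bibitem{AB} L. Andersen and M. Broadie. Primal-dual simulation algorithm for pricing multidimensional American options. \emph{Management Sci.} 50 (2004).

\bibitem{BJKK} C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

\bibitem{BLS} D. Belomestny, M. Ladkau and J. Schoenmakers. Multilevel simulation based policy iteration for optimal stopping: convergence and complexity. \emph{SIAM/ASA J. Uncertain. Quantif.} 3 (2015).

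\bibitem{BS} M. J. Brennan and E. S. Schwartz. Evaluating natural resource investments. \emph{J. Business} 58 (1985).

\bibitem{CL} R. Carmona and M. Ludkovski. Pricing asset scheduling flexibility using optimal switching. \emph{Appl. Math. Finance} 15 (2008).

\bibitem{CEK} J.-F. Chassagneux, R. Elie and I. Kharroubi. Discrete-time approximation of multidimensional BSDEs with oblique reflections. \emph{Ann. Appl. Probab.} 22 (2012).

\bibitem{CG} Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227. Later version: Polynomial time algorithm for optimal stopping with fixed accuracy.

\bibitem{DHP} B. Djehiche, S. Hamad\`ene and A. Popier. A finite horizon optimal multiple switching problem. \emph{SIAM J. Control Optim.} 48 (2009).

\bibitem{F} N. Foresta. Optimal switching problem for marked point process and systems of reflected BSDE. arXiv:1710.08506.

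\bibitem{G} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56 (2008).

\bibitem{HZ} S. Hamad\`ene and J. Zhang. Switching problem and related system of reflected backward SDEs. \emph{Stochastic Process. Appl.} 120 (2010).

\bibitem{H} S. Heinrich. Monte Carlo complexity of global solution of integral equations. \emph{J. Complexity} 14 (1998).

\bibitem{HT} Y. Hu and S. Tang. Multi-dimensional BSDE with oblique reflection and optimal switching. \emph{Probab. Theory Related Fields} 147 (2010).

\bibitem{HJKN} M. Hutzenthaler, A. Jentzen, T. Kruse and T. A. Nguyen. Overcoming the curse of dimensionality in the numerical approximation of backward stochastic differential equations. arXiv:2108.10602.

\bibitem{KL} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{Proc. 19th International Conference on Machine Learning} (2002).

\bibitem{KMN} M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49 (2002).

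\bibitem{KS} A. Kolodko and J. Schoenmakers. Iterative construction of the optimal Bermudan stopping time. \emph{Finance Stoch.} 10 (2006).

\bibitem{YW} J. Ye and H. Y. Wong. Duality and DeepMartingale for high-dimensional optimal switching: computable upper bounds and approximation-expressivity guarantees. arXiv:2604.08080.

\end{thebibliography}
\end{document}
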